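# Subgraph densities in noisy networks with unknown, dependent dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate subgraph densities from noisy snapshots of an evolving network on $n$ nodes, when the rules governing errors and evolution are unknown. The initial network is arbitrary. The error and evolution rates may differ for every node pair and time, and may depend in any way on hidden variables and on earlier underlying networks. We assume that the rates are bounded away from degeneracy, and that each array of rates lies in a given class $\mathcal F$. Four consecutive snapshots then determine any subgraph density of the third with expected error $O(\rho(\mathcal F))$, where $\rho$ is a local Gaussian complexity. This gives the rate $1/n$ for a bounded number of changing communities, $r\log n/n$ for $r$-dimensional latent positions, and $n^{-1/2}$ for triadic closure through an unknown Lipschitz link. The bound is minimax optimal for boundedly many communities and for nuclear norm balls, and optimal up to logarithmic factors for latent positions with $r\le n/\log n$. When error rates vary in time and $\rho(\mathcal F)\to0$, for a class containing the constants, the consistently estimable snapshots among $K$ are exactly $3,\dots,K-1$.

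**Keywords:** dependent edges; measurement error; minimax rates; subgraph densities; temporal networks

## 1 Introduction

Recorded networks contain false edges and miss true ones, and these errors bias the subgraph densities by which networks are summarized. Chang, Kolaczyk and Yao (2022) showed that one noisy network cannot be corrected when the error rates are unknown, but that three independent replicates suffice. MacDonald and Kolaczyk (2026) observed that snapshots of an evolving network can take the place of replicates. In their model every node pair follows an independent copy of one hidden Markov chain with four scalar parameters, and subgraph densities are estimated at rate $1/n$.

That model drives every network towards an Erdős–Rényi graph. The networks whose subgraph densities are of interest are instead sustained by communities, degree effects and triadic closure. MacDonald and Kolaczyk leave open the extension to rates that vary across nodes and times, and to dependent edge dynamics. They suggest that a growing number of parameters may call for a growing number of snapshots.

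Related work treats parts of this problem. Chang, Fang, Kolaczyk, MacDonald and Yao (2024) study parametric autoregressive networks with dependent edges, observed without error. Dufour and Olhede (2026) estimate heterogeneous edge dynamics through decorated graphons. Le, Levin and Levina (2018) allow block-structured error rates for replicates of a static network. Amed and Banerjee (2026) correct edge turnover using externally calibrated error rates.

In this paper we treat heterogeneous errors, heterogeneous evolution and dependence together. Our main finding is that *the rule that produces the rates need not be modelled; the error is controlled by the complexity of the set of arrays it can produce.* The rule may be non-Markov, discontinuous and different at each step. It needs no mixing or weak dependence condition. Provided the rates stay bounded away from degeneracy, four snapshots are enough, even with nearly $n^2$ unknown parameters.

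Three difficulties arise. The initial network has no structure, so the edge probabilities cannot be recovered by smoothing. The rates are correlated with the randomness of earlier steps. Finally, the weights needed to remove the first-order bias involve rates that are not identified. We handle these with an instrumental variable identity that holds for either initial state of a pair, and with weights chosen by empirical balancing.

Several ingredients are borrowed. Identification of misclassification through an instrument appears in Mahajan (2006) and Hu (2008). Orthogonal corrections with sample splitting follow Chernozhukov et al. (2018), and balancing against a function class follows Hirshberg and Wager (2021). The nuclear norm as a measure of network structure is as in Chatterjee (2015). One lower bound uses the moment matching method of Lepski, Nemirovski and Spokoiny (1999).

Table 1 summarizes the rates. Section 2 gives the model, Section 3 the estimator and Section 4 the lower bounds. Section 5 discusses limitations. Proofs are in the appendices.

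| Structure of the rate arrays | Upper bound | Lower bound |
|---|---|---|
| Bounded number of blocks | $1/n$ | $1/n$ |
| Lipschitz link of a matrix of rank $r\le n/\log n$ | $r\log n/n$ | $r/\{n\log^2(2r)\}$ |
| Lipschitz link of a matrix of nuclear norm at most $bn^{3/2}$, $1/n\le b\le1$ | $b$ | $b$ |

*Table 1: Orders of the minimax absolute error for snapshots $3,\dots,K-1$, under Assumptions 1 and 2.*

## 2 Noisy dynamic network model

Let $N=\binom n2$. An *array* is a vector indexed by node pairs $e$. Products and functions of arrays are taken entrywise. We write
$$\langle f,g\rangle=N^{-1}\sum_e f_eg_e,\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_1=\langle|f|,1\rangle .$$
For arrays with vector or matrix entries, we use the Euclidean inner product within each entry.

Let $U$ be an unobserved random element with arbitrary distribution. It may contain node attributes and shocks for all times. The initial network $A^{(1)}\in\{0,1\}^N$ is any function of $U$. The underlying networks and their noisy versions are generated in the order
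$$A^{(1)},\ Y^{(1)},\ A^{(2)},\ Y^{(2)},\ \dots,\ A^{(K)},\ Y^{(K)}.$$
Given $U$ and everything generated earlier, each array after $A^{(1)}$ has independent binary entries, with
$$\mathbb P(A^{(t)}_e=1\mid\text{past})=\lambda^{(t)}_e+\gamma^{(t)}_eA^{(t-1)}_e,\qquad \mathbb P(Y^{(t)}_e=1\mid\text{past})=\alpha^{(t)}_e+\kappa^{(t)}_eA^{(t)}_e. \tag{1}$$
Here $\gamma=1-\lambda-\mu$ and $\kappa=1-\alpha-\beta$. Thus $\alpha,\beta$ are the type I and type II error rates, and $\lambda,\mu$ are the rates of edge formation and dissolution. Only $Y^{(1)},\dots,Y^{(K)}$ are observed.

**Assumption 1.** For a known $\xi\in(0,1/4]$, all entries of $\alpha^{(t)},\beta^{(t)},\kappa^{(t)},\lambda^{(t)},\mu^{(t)},\gamma^{(t)}$ are at least $\xi$.

**Assumption 2.** The rate arrays with superscript $t$ are measurable functions of $(U,A^{(1)},\dots,A^{(t-1)})$.

The functions in Assumption 2 are unknown, and through them different edges may be strongly dependent. The basic model of MacDonald and Kolaczyk (2026) is the case of four scalar rates. Assumption 1 is their compactness restriction on those rates.

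Fix a graph $H$ with at least one edge, and prescribed values $\tau_h\in\{0,1\}$ for its edges $h$. For a real array $x$ define
$$C_H(x)=\operatorname*{ave}_{\iota}\ \prod_{h}x_{\iota(h)}^{\tau_h}(1-x_{\iota(h)})^{1-\tau_h},$$
where the average is over injections $\iota$ of the vertices of $H$ into the nodes. Our target is $C_H(A^{(k)})$. This covers both induced and non-induced densities. The symbols $\lesssim$, $c$ and $C$ involve constants that do not depend on $n$, $K$ or the model.

### 2.1 Complexity of the rate arrays

The Gaussian width of a set $\mathcal S$ of arrays is $W(\mathcal S)=\mathbb E\sup_{f\in\mathcal S}\langle g,f\rangle$, where $g$ has independent standard normal entries.

**Definition 1.** The *complexity* $\rho(\mathcal F)$ of a class of arrays is the infimum of all $\rho\ge1/n$ such that $\mathcal F$ is a union of at most $e^{N\rho}$ *cells*, each with diameter at most $\sqrt\rho$ and Gaussian width at most $\rho$.

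The analyst chooses a compact class $\mathcal F\subset[0,1]^N$. To allow for misspecification, let $a(\mathcal F)$ be the maximum of $\mathbb E\inf_{f\in\mathcal F}\|x-f\|_1$ over the rate arrays $x=\alpha^{(t)},\beta^{(t)},\lambda^{(t)},\mu^{(t)}$.

We use three examples. A *link* is any $\Lambda$-Lipschitz function $f:[-1,1]\to[0,1]$, where $\Lambda\ge1$ is fixed. The letter $S$ denotes a symmetric $n\times n$ matrix with entries in $[-1,1]$.

- $\mathcal F_{\rm block}(q)$ consists of the arrays that are constant on the blocks of some partition of the nodes into at most $q$ groups.
- $\mathcal F_{\rm rank}(r)$ consists of the arrays $f(S)$ with $f$ a link and $\operatorname{rank}S\le r$.
- $\mathcal F_{\rm nuc}(b)$ consists of the arrays $f(S)$ with $f$ a link and $S$ of nuclear norm at most $bn^{3/2}$. The value $b=1$ imposes no restriction.

**Proposition 1.** For $1\le q,r\le n$ and $1/n\le b\le1$,
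$$\rho\{\mathcal F_{\rm block}(q)\}\lesssim\frac{\log 2q}{n}+\frac{q^2\log n}{n^2},\qquad \rho\{\mathcal F_{\rm rank}(r)\}\lesssim\frac{r\log n}{n},\qquad \rho\{\mathcal F_{\rm nuc}(b)\}\lesssim b.$$
For any fixed Lipschitz function $\Phi:\mathbb R^p\to\mathbb R$, the class $\Phi(\mathcal F_1,\dots,\mathcal F_p)$ has complexity $\lesssim\max_i\rho(\mathcal F_i)$.

### 2.2 Model identifiability

Consider one node pair over four snapshots. Its 14 rates form a vector $\theta$ in the compact convex set $\Theta$ defined by Assumption 1. Let $\mathbb E_{\theta,x}$ denote expectation for a single pair with non-random rates $\theta$, hidden states $X_1=x,X_2,X_3,X_4$, and observations $Y_1,\dots,Y_4$. Put
$$Z=(1,Y_3)^{\top},\qquad O=(Y_4,\ Y_3Y_4).$$

**Lemma 1.** Fix $k\in\{1,2,3,4\}$. There are functions $\eta(\theta)\in\mathbb R^{2\times2}$ and $w_\ell(y_1,y_2;\theta)\in\mathbb R^2$, Lipschitz in $\theta$, and smooth compactly supported functions $\phi_\ell:\mathbb R^{2\times2}\to\mathbb R$, for $\ell=0,1$, such that for all $\theta\in\Theta$ and $x\in\{0,1\}$:

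(a) $\mathbb E_{\theta,x}\{O-Z^\top\eta(\theta)\mid X_3\}=0$;

(b) $\phi_0(\eta(\theta))+\phi_1(\eta(\theta))\,y=(y-\alpha^{(3)})/\kappa^{(3)}$;

(c) $\mathbb E_{\theta,x}\{w_\ell(Y_1,Y_2;\theta)Z^\top-Y_k^{\ell}I_2\}=0$, where $Y_k^0=1$.

Part (a) is a linear regression of $O$ on $Z$ in which the first two snapshots are valid instruments. By (b), its coefficient determines the noise adjustment at time 3. Part (c) says that the instruments are informative whatever the initial state of the pair.

## 3 Estimation of subgraph densities

### 3.1 The estimator

Choose four consecutive snapshots that include the target, with the target in third position whenever possible. Relabel them $1,\dots,4$, and relabel the target index $k$ accordingly. Absorbing the earlier history into $U$ preserves the model. We write $Y_t$ for the array $Y^{(t)}$.

Fix $\rho=2\rho(\mathcal F)$ and corresponding cells of $\mathcal F$. We need four objects, none of which depends on the data.

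- $\mathcal T$ is the class of $\Theta$-valued arrays obtained by choosing 14 arrays from $\mathcal F$ and projecting each entry onto $\Theta$.
- $\mathcal T_0\subset\mathcal T$ contains one point from the image of each product of cells.
- $\mathcal H=\eta(\mathcal T)$ is the class of candidate regression coefficients.
- $\mathcal M$ is a finite set of multipliers, defined next.

For node sets $I,J$, the *cut array* $\chi$ has entries $\chi_{ij}=\{\mathbb I(i\in I,j\in J)+\mathbb I(j\in I,i\in J)\}/2$. The set $\mathcal M$ consists of the arrays $\chi\, g(\eta(\theta'))$, where $\chi$ is a cut array and $\theta'\in\mathcal T_0$. The function $g$ is the constant 1, a coordinate function, or a first or second partial derivative of $\phi_0$ or $\phi_1$.

Define the seminorm
$$\|u\|_{\mathcal H}=\max_{m\in\mathcal M}\ \max_{p}\ \sup_{h,h'\in\mathcal H}\frac{|\langle um,(h-h')_p\rangle|}{\sqrt\rho+\|h-h'\|}, \tag{2}$$
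where $p$ runs over the four coordinates of a $2\times2$ matrix. For matrix-valued $u$, take the maximum over its coordinates. The *imbalance* of $\theta'$ is the observable array
$$B_\ell(\theta')=w_\ell(Y_1,Y_2;\theta')Z^\top-Y_k^\ell I_2.$$

Draw $\sigma_e$ uniformly from $\{0,2\}$, independently of each other and of everything else. Pairs with $\sigma_e=0$ are *training pairs*. The estimator has three steps.

1. **Balance.** Let $\hat\theta$ minimize $\max_\ell\|(2-\sigma)B_\ell(\theta')\|_{\mathcal H}$ over $\theta'\in\mathcal T_0$. Set $\hat w_\ell=w_\ell(Y_1,Y_2;\hat\theta)$.
2. **Regress.** Let $\hat\eta$ minimize $\|\hat w_0O-h\|$ over $h\in\mathcal H$.
3. **Correct.** Writing "$:$" for the Euclidean product of $2\times2$ matrices, set
$$F(h)=\sum_{\ell=0}^1\left[\phi_\ell(h)Y_k^\ell+\nabla\phi_\ell(h):\{\hat w_\ell(O-Z^\top h)\}\right],\qquad \widehat A=\sigma F(\hat\eta). \tag{3}$$

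Our estimator is $\widehat C_H=C_H(\widehat A)$. The same adjusted network $\widehat A$ serves for every $H$. The array $\hat\theta$ need not be close to the true rates, since it is used only to produce balanced weights.

### 3.2 Rates of convergence

The following is our main result.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $K\ge4$. Suppose also that either $3\le k\le K-1$, or that $1\le k\le K$ and the error arrays $\alpha^{(t)},\beta^{(t)}$ do not depend on $t$. Then, for every compact $\mathcal F\subset[0,1]^N$,
$$\mathbb E\,\big|\widehat C_H-C_H(A^{(k)})\big|\le C\{\rho(\mathcal F)+a(\mathcal F)\},$$
where $C$ depends only on $\xi$ and $H$.

The proof bounds the error of $\hat\eta$ by order $\sqrt{\rho+a}$. The correction in (3) reduces its effect on subgraph densities to the square of that order. Changes in density between two admissible times are estimated at the same rate, by the triangle inequality.

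**Corollary 1.** Under the conditions of Theorem 1, the following hold.

(a) *Changing communities.* If all rate arrays lie in $\mathcal F=\mathcal F_{\rm block}(q)$ with $q$ fixed, the error is $O(1/n)$. The partitions may differ between arrays and may respond to the history of the network.

(b) *Latent positions.* If all rate arrays lie in $\mathcal F=\mathcal F_{\rm rank}(r)$, the error is $O(r\log n/n)$.

(c) *Triadic closure.* Suppose $\lambda^{(t)}$ and $\mu^{(t)}$ are unknown links of the number of common neighbours in $A^{(t-1)}$, divided by $n$. If the error arrays lie in $\mathcal F=\mathcal F_{\rm nuc}(n^{-1/2})$, the error is $O(n^{-1/2})$.

(d) *Arbitrary node effects.* Suppose each rate array has entries $f(u_i,u_j)$, where the $u_i$ are iid hidden variables and $f$ is a measurable function that may differ between arrays. If $K$, these functions and the law of $u_i$ do not depend on $n$, then the estimator with $\mathcal F=\mathcal F_{\rm block}(\lfloor\sqrt n\rfloor)$ is consistent.

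By Proposition 1, the mechanisms in (a)–(c) can also be combined through a fixed Lipschitz function, at the slowest of their rates.

Assumption 2 excludes error rates that depend on the current network, and evolution that reacts to past observations. Consistency extends to both cases.

**Proposition 2.** In Theorem 1, replace Assumption 2 by the requirement that each rate array is a function of $U$ and of everything generated before it is used in (1). Then the same estimator has expected absolute error at most $C\{\rho(\mathcal F)+a(\mathcal F)\}^{1/2}$.

## 4 Minimax lower bounds

Define
$$\mathcal R_k(\mathcal F)=\inf_{\widehat C}\ \sup\ \mathbb E\,\big|\widehat C-C_H(A^{(k)})\big|.$$
The infimum is over estimators that use all $K\ge2$ snapshots. The supremum is over models that satisfy Assumptions 1 and 2 and have all rate arrays in $\mathcal F$.

**Theorem 2.** For every $H$ there is $c>0$ such that the following hold for all sufficiently large $n$.

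(a) If $\mathcal F$ contains the constant arrays, then $\mathcal R_k(\mathcal F)\ge c/n$ for every $k$, and $\mathcal R_k(\mathcal F)\ge c$ for $k\in\{1,2,K\}$.

(b) For $1/n\le b\le1$ and every $k$, $\mathcal R_k\{\mathcal F_{\rm nuc}(b)\}\ge cb$. This holds even if the error rates are two scalars that are constant in time.

(c) For $1\le r\le n/\log n$ and $2\le k\le K-1$,
$$\mathcal R_k\{\mathcal F_{\rm rank}(r)\}\ge \frac{c\,r}{n\log^2(2r)}.$$
This holds even if the rates are non-random and the node pairs are independent.

Together with Theorem 1, this establishes Table 1.

**Remark 1.** Suppose $\mathcal F$ contains the constants and $\rho(\mathcal F)\to0$. Then uniformly consistent estimation is possible exactly for $3\le k\le K-1$, so four snapshots are necessary and sufficient. For these $k$, consistency over $\mathcal F_{\rm nuc}(b)$ is possible if and only if $b\to0$. The constant $c$ does not depend on $K$, so further snapshots cannot improve the sharp rates in Table 1.

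## 5 Conclusions and future work

Dynamic observation can replace replication without independent edges, homogeneous rates or a parametric evolution model. In the nondegenerate regime, the cost of this generality is controlled by the complexity of the rate arrays.

Several questions remain. We prove risk bounds but no limiting distribution. The estimator requires optimization over $\mathcal F$, and we do not claim that it can be computed in polynomial time. Assumption 1 excludes sparse networks. A logarithmic gap remains for latent positions. Finally, the rate $n^{-1/2}$ in Corollary 1(c) is optimal for the nuclear norm class, but it may be improvable for a particular triadic closure rule.

## A Complexity calculations

We use three standard facts, found in Vershynin (2018, Chapters 6 and 7) and Boucheron, Lugosi and Massart (2013, Chapter 6).

**(F1)** *Sudakov–Fernique.* If centered Gaussian processes satisfy $\mathbb E(G_f-G_{f'})^2\le\mathbb E(G'_f-G'_{f'})^2$ for all $f,f'$, then $\mathbb E\sup G_f\le\mathbb E\sup G'_f$.

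**(F2)** *Sudakov minoration.* A set $\mathcal S$ can be covered by at most $\exp\{CNW(\mathcal S)^2/u^2\}$ sets of diameter $u$.

**(F3)** *Symmetrization and convex concentration.* Let $\zeta$ have independent centered entries in $[-1,1]$, and let $0\in\mathcal S$. Then $\sup_{f\in\mathcal S}|\langle\zeta,f\rangle|$ has mean at most $CW(\mathcal S)$. It exceeds its mean by $u$ with probability at most $\exp(-cNu^2/\sup_{\mathcal S}\|f\|^2)$.

**Proof of Proposition 1.** We begin with the last assertion. Let $\Phi$ be $L$-Lipschitz, and let $\rho$ exceed every $\rho(\mathcal F_i)$. There are at most $e^{pN\rho}$ products of cells, and the image of each has diameter at most $L\sqrt{p\rho}$. Apply (F1) to $\langle g,\Phi(f_1,\dots,f_p)\rangle$ and $L\sum_i\langle g_i,f_i\rangle$, with independent Gaussian arrays $g_i$. This bounds the width of each image by $Lp\rho$.

The width of any set is at most its diameter, by Cauchy–Schwarz. For block arrays, fix the partition and fix each block value to within $1/n$. This gives at most $q^nn^{q^2}$ cells of diameter at most $1/n$, and the first bound follows.

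For the other two classes, the links have a $1/n$-net in the supremum norm with $e^{Cn}$ elements. Since $n\lesssim N\rho$ for every $\rho\ge1/n$, the preceding paragraphs reduce the problem to the classes of matrices $S$.

If $\operatorname{rank}S\le r$, write $S=PQ^\top$ with $n\times r$ factors, where $P$ has orthonormal columns. All entries of $P$ and $Q$ are at most $\sqrt n$ in absolute value. Rounding them to a grid of mesh $n^{-3}$ gives $e^{Cnr\log n}$ cells of diameter $O(1/n)$.

A symmetric standard Gaussian matrix has expected operator norm $O(\sqrt n)$. By duality, the nuclear norm ball therefore has width $O(\sqrt n\cdot bn^{3/2}/N)=O(b)$. Now apply (F2) with $u=\sqrt b$. ∎

**Proof of Corollary 1.** Parts (a) and (b) follow directly from Theorem 1 and Proposition 1. For (c), the matrix square $(A^{(t-1)})^2/n$ has entries in $[0,1]$ and is positive semidefinite with trace at most $n$. Its nuclear norm is thus at most $n$. For (d), the complexity is $O(\log n/n)$. Each function $f$ is an $L^1$ limit of step functions on finite partitions of the node space, so $a(\mathcal F)\to0$. ∎

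## B Theory for estimation

### B.1 The single-pair identities

**Proof of Lemma 1.** Let $d_s=\mathbb P(Y_3=1\mid X_3=s)$ and $q_s=\mathbb P(Y_4=1\mid X_3=s)$. Then $d_1-d_0=\kappa^{(3)}\ge\xi$ and $q_1-q_0=\kappa^{(4)}\gamma^{(4)}\ge\xi^2$. Define $\eta$ by
$$(1,\ d_s)\,\eta=(q_s,\ d_sq_s),\qquad s=0,1.$$
Since $Y_3$ and $Y_4$ are independent given $X_3$, part (a) holds.

The numbers $d_0<d_1$ are the roots of
$$z(\eta_{11}+\eta_{21}z)-(\eta_{12}+\eta_{22}z).$$
The leading coefficient is $(q_1-q_0)/(d_1-d_0)\ge\xi^2$, and the discriminant is at least $\xi^6$. Hence $\phi_0=-d_0/(d_1-d_0)$ and $\phi_1=1/(d_1-d_0)$ are smooth functions of $\eta$ near the compact set $\eta(\Theta)$. Multiplying by a smooth cutoff gives (b).

For (c), put $J_{t,1}(y)=(y-\alpha^{(t)})/\kappa^{(t)}$ and $J_{t,0}=1-J_{t,1}$. Given the hidden states, $J_{t,s}(Y_t)$ has mean $\mathbb I(X_t=s)$. The vectors $z_s=\mathbb E(Z\mid X_2=s)$ have determinant $\kappa^{(3)}\gamma^{(3)}\ge\xi^2$. Let $z_0^*,z_1^*$ be their dual basis, so that $\sum_sz_s^*z_s^\top=I_2$. Define
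$$w_\ell(y_1,y_2;\theta)=\sum_{x,s\in\{0,1\}}J_{1,x}(y_1)J_{2,s}(y_2)\,\frac{\mathbb E_{\theta,x}Y_k^\ell}{\mathbb P_{\theta,x}(X_2=s)}\,z_s^*.$$
Conditional independence of the observations gives
$$\mathbb E_{\theta,x}\{J_{1,x'}(Y_1)J_{2,s}(Y_2)Z^\top\}=\mathbb I(x=x')\,\mathbb P_{\theta,x}(X_2=s)\,z_s^\top,$$
and (c) follows. Both $\eta$ and $w_\ell$ are rational in $\theta$ with denominators bounded away from zero, so they are Lipschitz. ∎

### B.2 Supporting lemmas

Write $a=a(\mathcal F)$, and let $\|u\|_\square=\max_\chi|\langle u,\chi\rangle|$ be the cut norm. "Bounded" means bounded entrywise by a constant depending only on $\xi$. By Cauchy–Schwarz,
$$\|u\|_{\mathcal H}+\|u\|_\square\lesssim\|u\|. \tag{4}$$
There are at most $4^n$ cut arrays and $\rho\ge1/n$, so $\log|\mathcal T_0|+\log|\mathcal M|\lesssim N\rho$.

The first lemma records two familiar properties of $C_H$. Part (a) is the counting lemma of graph limit theory (Lovász, 2012).

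**Lemma 2.** Let $x,x'$ be bounded arrays.

(a) $|C_H(x')-C_H(x)|\lesssim\|x'-x\|_\square$.

(b) Suppose that, given some $\sigma$-field, $x'$ has independent entries and mean $x$. Then $\mathbb E|C_H(x')-C_H(x)|^4\lesssim n^{-4}$.

*Proof.* For (a), replace $x$ by $x'$ on one edge of $H$ at a time. In each resulting term, fix the images of all vertices except the two ends of that edge. What remains is a sum $\sum_{i\ne j}u_iv_j(x'-x)_{ij}$ with bounded $u,v$. Splitting $u,v$ into positive and negative parts and using bilinearity bounds this by $CN\|x'-x\|_\square$.

For (b), $C_H$ is multilinear, so $C_H(x')$ has conditional mean $C_H(x)$. Changing one entry changes it by $O(1/N)$. The bounded differences inequality completes the proof. ∎

**Lemma 3.** Suppose that, given a $\sigma$-field $\mathcal G$, the array $\zeta$ has independent, centered, bounded entries. Let $\mathcal W$ be a $\mathcal G$-measurable family of at most $e^{CN\rho}$ bounded arrays. Then
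$$\mathbb E\max_{w\in\mathcal W}\left(\|\zeta w\|_{\mathcal H}^2+\|\zeta w\|_\square^2\right)\lesssim\rho.$$

*Proof.* Condition on $\mathcal G$. By the proof of Proposition 1, $\mathcal H$ is a union of at most $e^{14N\rho}$ cells of diameter $O(\sqrt\rho)$, and each coordinate of each cell has width $O(\rho)$. Choose a center in each cell. Consider the variables
$$|\langle\zeta w,\chi\rangle|,\qquad \frac{|\langle\zeta wm,(h_0-h_0')_p\rangle|}{\|h_0-h_0'\|},\qquad \rho^{-1/2}\sup_{h\in\text{cell of }h_0}|\langle\zeta wm,(h-h_0)_p\rangle|,$$
over all $w,\chi,m,p$ and centers $h_0,h_0'$, with $h_0\ne h_0'$ in the second expression.

Each exceeds $C\sqrt\rho+u$ with probability at most $2e^{-cNu^2}$. This follows from Hoeffding's inequality for the first two, and from (F3) for the third. There are at most $e^{CN\rho}$ of them, so their maximum has second moment $O(\rho)$.

If $h,h'$ have centers $h_0,h_0'$, then $\|h_0-h_0'\|\le\|h-h'\|+C\sqrt\rho$. Decomposing
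$$h-h'=(h-h_0)+(h_0-h_0')-(h'-h_0')$$
therefore bounds each ratio in (2) by a constant times that maximum. ∎

From now on, $\theta$ is the random array of true rates. Approximate each of its coordinates by an $L^1$-nearest member of $\mathcal F$, and project onto $\Theta$. This gives $\theta^*\in\mathcal T$ such that $a'=\|\theta-\theta^*\|_1$ has $\mathbb Ea'\lesssim a$. Choose $\theta^\circ\in\mathcal T_0$ with $\|\theta^*-\theta^\circ\|\lesssim\sqrt\rho$. By boundedness,
$$\|\theta-\theta^*\|^2+\|\theta-\theta^\circ\|^2\lesssim\rho+a'. \tag{5}$$

The next lemma handles the dependence of the rates on the past. List the variables of a pair in order of generation as
$$V=(V_0,\dots,V_7)=(X_1,Y_1,X_2,Y_2,X_3,Y_3,X_4,Y_4).$$

**Lemma 4.** Let $f(v;\vartheta,\vartheta')$ be a fixed function, Lipschitz in $(\vartheta,\vartheta')\in\Theta^2$, with $\mathbb E_{\vartheta,x}f(V;\vartheta,\vartheta')=0$ for all $\vartheta,\vartheta',x$. Let $u(\theta')$ be the array $f(V;\theta,\theta')$, or $\sigma$ times that array. Then
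$$\mathbb E\max_{\theta'\in\mathcal T_0}\left(\|u(\theta')\|_{\mathcal H}^2+\|u(\theta')\|_\square^2\right)\lesssim\rho+a.$$

*Proof.* In the single-pair model, let $p_i(v_{<i};\vartheta)$ be the conditional probability that $V_i=1$. The Doob decomposition of $f$ is
$$f(v;\vartheta,\vartheta')=\sum_{i=1}^7\{v_i-p_i(v_{<i};\vartheta)\}\,g_i(v_{<i};\vartheta,\vartheta').$$
Here $g_i$ is the difference between the conditional means of $f$ given $(v_{<i},1)$ and given $(v_{<i},0)$. It is bounded and Lipschitz.

This identity holds for all values of its arguments, so we may substitute the random array $\theta$. Put $\zeta_i=V_i-p_i(V_{<i};\theta)$. The probability $p_i$ involves only rates that are already determined when $V_i$ is drawn. By (1), $\zeta_i$ has independent centered entries given $\sigma$ and the past.

The coefficient $g_i$ may involve later rates. Replace $\theta$ by $\theta^\circ$ in $g_i$ only. By (4) and (5), this changes both seminorms by $O(\sqrt{\rho+a'})$. The new coefficient belongs to the family
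$$\{g_i(V_{<i};\theta'',\theta'):\theta'',\theta'\in\mathcal T_0\}.$$
This family is determined by the past and has at most $e^{28N\rho}$ members. Apply Lemma 3 to it, or to its multiples by $\sigma$, and sum over $i$. ∎

### B.3 Proofs of Theorem 1 and Proposition 2

Write $\eta,\eta^*,\eta^\circ$ for the images of $\theta,\theta^*,\theta^\circ$ under the map of Lemma 1. Put
$$R=O-Z^\top\eta,\qquad \Delta=\hat\eta-\eta^*,\qquad \widehat B_\ell=B_\ell(\hat\theta).$$
All of these arrays are bounded, as is $\widehat A$.

**Step 1: the weights are balanced.** Lemma 1(c) and Lemma 4 give $\mathbb E\|B_\ell(\theta)\|_{\mathcal H}^2\lesssim\rho+a$. By (4) and (5), the same bound holds for $B_\ell(\theta^\circ)$. Let
$$Q=\max_{\ell}\max_{\theta'\in\mathcal T_0}\|(\sigma-1)B_\ell(\theta')\|_{\mathcal H}.$$
Lemma 3, applied conditionally on the data, gives $\mathbb EQ^2\lesssim\rho$. The definition of $\hat\theta$ and the triangle inequality give
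$$\max\{\|\widehat B_\ell\|_{\mathcal H},\|\sigma\widehat B_\ell\|_{\mathcal H}\}\le\max_{\ell'}\|B_{\ell'}(\theta^\circ)\|_{\mathcal H}+3Q.$$

By Lemma 1(a) and the single-pair Markov property, $w_\ell(Y_1,Y_2;\vartheta')\{O-Z^\top\eta(\vartheta)\}$ has mean zero under $\mathbb E_{\vartheta,x}$. Lemma 4 therefore also controls $\hat w_\ell R$ and $\sigma\hat w_\ell R$. In summary, the variable
$$\Gamma=\sqrt{\rho+a'}+\sum_{\ell}\left(\|\widehat B_\ell\|_{\mathcal H}+\|\sigma\widehat B_\ell\|_{\mathcal H}+\|\hat w_\ell R\|_{\mathcal H}+\|\sigma\hat w_\ell R\|_{\mathcal H}\right)$$
satisfies
$$\mathbb E\Gamma^2\lesssim\rho+a. \tag{6}$$

**Step 2: the regression error.** Since $\eta^*\in\mathcal H$, the definition of $\hat\eta$ gives $\|\Delta\|^2\le2\langle\hat w_0O-\eta^*,\Delta\rangle$. Decompose
$$\hat w_0O-\eta^*=\hat w_0R+\widehat B_0\eta^\circ+\left\{\hat w_0Z^\top(\eta-\eta^*)+\widehat B_0(\eta^*-\eta^\circ)\right\}.$$
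The constant 1 and the coordinates of $\eta^\circ$ belong to $\mathcal M$. By (2), the inner products of the first two terms with $\Delta$ are $O\{\Gamma(\sqrt\rho+\|\Delta\|)\}$. The term in braces has norm $O(\Gamma)$ by (5). Since $\sqrt\rho\le\Gamma$, we conclude that
$$\|\Delta\|\lesssim\Gamma. \tag{7}$$

**Step 3: the corrected error is quadratic.** Let $\widetilde A=\sigma F(\eta)$. Differentiating (3) entrywise gives
$$F'(h)[\Delta]=\sum_\ell\left\{-\nabla\phi_\ell(h):(\widehat B_\ell\Delta)+\nabla^2\phi_\ell(h)[\Delta,\ \hat w_\ell(O-Z^\top h)]\right\}.$$
Expand $F(\hat\eta)$ about $\eta^*$. In the linear term, replace $\eta^*$ by $\eta^\circ$ in the derivatives of $\phi_\ell$, and by $\eta$ in the residual. Using also $\|F(\eta^*)-F(\eta)\|_1\lesssim a'$, we obtain
$$\widehat A-\widetilde A=\sum_\ell\left\{-\nabla\phi_\ell(\eta^\circ):(\sigma\widehat B_\ell\Delta)+\nabla^2\phi_\ell(\eta^\circ)[\Delta,\ \sigma\hat w_\ell R]\right\}+D,$$
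where, by (5) and (7),
$$\|D\|_1\lesssim\|\Delta\|^2+\sqrt{\rho+a'}\,\|\Delta\|+a'\lesssim\Gamma^2.$$

Take the inner product of the displayed sum with a cut array. The result is a bounded number of terms $\langle um,\Delta_p\rangle$, where $m\in\mathcal M$ and $u$ is a coordinate of $\sigma\widehat B_\ell$ or $\sigma\hat w_\ell R$. Each is $O(\Gamma^2)$ by (2) and (7). Hence (6) gives
$$\mathbb E\|\widehat A-\widetilde A\|_\square\lesssim\rho+a. \tag{8}$$

**Step 4: the remaining error is unbiased noise.** In either case of Theorem 1, snapshots $k$ and 3 of the relabelled window have the same error arrays. By Lemma 1(b),
$$\widetilde A=\sigma\Big\{T+\sum_\ell\nabla\phi_\ell(\eta):(\hat w_\ell R)\Big\},\qquad T=\frac{Y_k-\alpha^{(k)}}{\kappa^{(k)}}. \tag{9}$$

Let $\mathcal G$ be generated by $U,A^{(1)},A^{(2)},A^{(3)},Y_1,Y_2$, and put $\bar T=\mathbb E(T\mid\mathcal G)$. By Assumption 2, $\theta$ is $\mathcal G$-measurable. Given $\mathcal G$, the triples $(Y^{(3)}_e,A^{(4)}_e,Y^{(4)}_e)$ are therefore independent over $e$, and $\mathbb E(R\mid\mathcal G)=0$. We make three comparisons.

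1. Condition on $\mathcal G$, on $\sigma$ and on the data of the training pairs. This fixes $\hat\theta$ and $\hat w_\ell$. Since $\widetilde A$ vanishes on the training pairs, it has independent entries and mean $\sigma\bar T$.
2. Given $\mathcal G$, the array $\sigma\bar T$ has independent entries and mean $\bar T$.
3. If $k=3$, then $\bar T=A^{(3)}$. If $k\le2$, then $\bar T=T$, which has independent entries and mean $A^{(k)}$ given everything that precedes $Y_k$. If $k=4$, then $A^{(4)}$ has independent entries and mean $\bar T$ given $\mathcal G$.

Applying Lemma 2(b) to each comparison gives $\mathbb E|C_H(\widetilde A)-C_H(A^{(k)})|\lesssim1/n\le\rho$. Combining this with (8) and Lemma 2(a) proves Theorem 1. ∎

**Proof of Proposition 2.** Assumption 2 was used only in Step 4, after (9), so (8) and (9) remain valid. Write
$$\widetilde A-A^{(k)}=\sigma\Big\{T-A^{(k)}+\sum_\ell\nabla\phi_\ell(\eta):(\hat w_\ell R)\Big\}+(\sigma-1)A^{(k)}.$$
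The expression in braces satisfies the hypothesis of Lemma 4, with $\theta'=\hat\theta$. Lemma 3 applies to the last term. Thus $\mathbb E\|\widetilde A-A^{(k)}\|_\square\lesssim\sqrt{\rho+a}$. Since $\rho+a\lesssim1$, the result follows from (8) and Lemma 2(a). ∎

## C Theory for the lower bounds

Let $\psi(p)=\prod_hp^{\tau_h}(1-p)^{1-\tau_h}$, and fix $p\in(0.4,0.5)$ with $\psi'(p)\ne0$. The *base model* has iid $\mathrm{Bernoulli}(p)$ initial edges and rates
$$\alpha=\beta=1/3,\qquad\lambda=2p/3,\qquad\mu=2(1-p)/3.$$
It is stationary, and all sufficiently small perturbations of it satisfy Assumption 1. Random initial networks and random rates below serve as priors, since a supremum of risks dominates any average.

Suppose two models have data distributions within total variation distance $1/2$. Suppose the target has means $m_0,m_1$ under them, and standard deviation at most $v$ under each. Every estimator satisfies $\mathbb E_0|\widehat C-m_0|+\mathbb E_1|\widehat C-m_1|\ge|m_0-m_1|/2$, so
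$$\mathcal R_k\ge|m_0-m_1|/4-v. \tag{10}$$
If $A^{(k)}$ has iid $\mathrm{Bernoulli}(p')$ entries, then the target has mean $\psi(p')$, and $v\lesssim1/n$ by Lemma 2(b).

### C.1 Proof of Theorem 2(a)

In the base model, the entries of $A^{(k)}$ are independent given the data. Their posterior means $\bar x_e$ lie in $[c,1-c]$, because all transition and observation probabilities are at least $1/4$. Retaining the linear terms in the orthogonal expansion of $C_H$ gives
$$\operatorname{Var}\{C_H(A^{(k)})\mid\text{data}\}\gtrsim\sum_e\{\partial_eC_H(\bar x)\}^2.$$
The $\bar x_e$ are independent with mean $p$, so $\mathbb E\,\partial_eC_H(\bar x)=\psi'(p)/N$. The expected posterior variance is thus $\gtrsim n^{-2}$.

Let $D$ be the difference between two conditionally independent posterior draws of the target. Then $\mathbb ED^2\gtrsim n^{-2}$, and $\mathbb ED^4\lesssim n^{-4}$ by Lemma 2(b). Hölder's inequality gives $\mathbb E|D|\gtrsim1/n$. Every estimator has risk at least $\mathbb E|D|/2$, which proves the first claim.

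For the second claim, we give models with iid pairs and identical data distributions, but with edge probabilities $p$ and $p+u$ at time $k$. For a small fixed $u$, (10) then completes the proof.

If $k=K$, add $u$ to both values of $\mathbb P(X_K=1\mid X_{K-1})$. Subtract $\kappa u$ from both values of $\mathbb P(Y_K=1\mid X_K)$. The law of $Y_K$ given $X_{K-1}$ is unchanged.

Now let $k\in\{1,2\}$ with $k<K$. For $k=1$, start from the base model. For $k=2$, modify it by taking $A^{(1)}$ empty, $\lambda^{(2)}=p$ and $\mu^{(2)}=(1-p)/2$. In both cases $X_k$ is $\mathrm{Bernoulli}(p)$ and independent of earlier observations. The law of $(Y_k,X_{k+1})$ is determined by its two means and its covariance $\kappa^{(k)}\gamma^{(k+1)}p(1-p)$. Change the probability of $X_k=1$ to $p+u$. Keeping $\kappa^{(k)}$ fixed, adjust $\gamma^{(k+1)}$ to restore the covariance, and then $\alpha^{(k)}$ and $\lambda^{(k+1)}$ to restore the means. The data distribution is unchanged. ∎

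### C.2 Proof of Theorem 2(b)

Let $u=cb$ with $c$ small, and let $X$ be the hidden chain of one pair in the base model. Obtain $X'$ by changing each zero of $X$ to a one, independently with probability $u$. Observe $X'$ with error rates
$$\beta'=\frac13,\qquad\alpha'=\frac{1-2u}{3(1-u)}.$$
Since $2u/3+(1-u)\alpha'=1/3$, the observations have exactly the base distribution.

We check that $X'$ is an admissible underlying process. If $X'_{t-1}=0$, then $X_{t-1}=0$. If $X'_{t-1}=1$, Bayes' rule gives $\mathbb P(X_{t-1}=1\mid X'_{<t})\ge1-3u$, because the corresponding probability before seeing $X'_{t-1}$ is at least $1/4$. Therefore
$$\mathbb P(X'_t=1\mid X'_{<t})=\lambda+\gamma X'_{t-1}+S^{(t)}_e,\qquad|S^{(t)}_e|\le u,$$
where $S^{(t)}_e$ is a function of $X'_{<t}$. So (1) and Assumption 2 hold with $\lambda^{(t)}=\lambda+S^{(t)}$ and $\mu^{(t)}=\mu-S^{(t)}$.

With zero diagonal, $S^{(t)}$ has Frobenius norm at most $un$, and hence nuclear norm at most $un^{3/2}$. All rates thus lie in $\mathcal F_{\rm nuc}(b)$. The edge probability is now $p+u(1-p)$, so (10) gives $\mathcal R_k\ge c'b-C/n$. Combining this with the bound $c/n$ from the base model proves the claim. ∎

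### C.3 Proof of Theorem 2(c)

**A curve of rates with an affine data distribution.** Fix a small $\delta>0$. For $s\in[-1,1]$, modify the base model of one pair as follows. Put $X^\pm=2X_k-1$, and divide $\mathbb E(X^\pm\mid X_{k-1})$ by $\sqrt{1+\delta s}$. The conditional means of $Y_k$ and $X_{k+1}$ are affine in $X^\pm$. Keep their intercepts, and multiply their slopes by $\sqrt{1+\delta s}$. For small $\delta$, all rates are admissible and 1-Lipschitz in $s$.

Given $X_{k-1}$, the means of $Y_k$ and $X_{k+1}$ are unchanged, and the mean of $Y_kX_{k+1}$ is affine in $s$. The law of the entire observed sequence therefore has the form $P_s=P_0+s\dot P$. Since $P_{\pm1}\ge0$, we have $|\dot P|\le P_0$. It follows that
$$|\dot P/P_s|\le2\quad\text{for }|s|\le1/2. \tag{11}$$
In contrast, the edge probability at time $k$ is nonlinear in $s$:
$$\pi(s)=\tfrac12+(p-\tfrac12)(1+\delta s)^{-1/2}.$$

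**Two priors.** Let $M=\lceil\log_2(4r)\rceil$ and $\omega=1/(8\sqrt n)$. For a polynomial $P$ of degree at most $M$, Bernstein's inequality applied to $P(\sin t)$ gives $|P''(0)|\le M^2\sup_{[-1,1]}|P|$. So $x^2$ is at uniform distance at least $2/M^2$ from the span of the other monomials of degree at most $M$.

By the Hahn–Banach theorem, some signed measure of total variation one annihilates these monomials and integrates $x^2$ to at least $2/M^2$. Normalize its positive and negative parts, symmetrize them, and rescale. This gives symmetric probability measures $\nu_0,\nu_1$ on $[-\omega,\omega]$. Their moments agree up to order $M$, except that their second moments differ by at least $\omega^2/M^2$.

Under prior $i$, put
$$S=\sum_{l=1}^rs_l\,g_lg_l^\top,$$
where the $s_l\sim\nu_i$ and the uniform sign vectors $g_l\in\{\pm1\}^n$ are all independent. Give pair $e$ the rates with parameter $S_e$. If any entry of $S$ lies outside $[-1,1]$, use $S=0$ instead. All rate arrays then lie in $\mathcal F_{\rm rank}(r)$.

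We pass between the priors by changing the law of one $s_l$ at a time. Let $S'$ be the sum of the other terms. Since $r\le n/\log n$, Hoeffding's inequality shows that all entries of $S'$ lie in $[-1/2,1/2]$, except with probability at most $2n^{-6}$.

**The data distributions are close.** Condition on such an $S'$. Let $z_e$ be the ratio $\dot P/P_{S'_e}$, evaluated at the data of pair $e$. Under $\prod_eP_{S'_e}$, the $z_e$ are independent and centered, and $|z_e|\le2$ by (11). After adding the last term $sgg^\top$, the likelihood ratio is
$$\mathbb E_{s,g}\prod_{i<j}(1+sg_ig_jz_{ij})=\sum_{E}\mathbb E(s^{|E|})\prod_{e\in E}z_e,$$
where $E$ ranges over edge sets in which every degree is even. The terms are orthogonal. No such set has exactly two edges, so the two priors give the same coefficient whenever $|E|\le M$.

Each such $E$ is an edge-disjoint union of cycles. Listing the vertices of these cycles and marking where each cycle ends shows that at most $(2n)^d$ of the sets have $d$ edges. The squared $L^2$ distance between the two likelihood ratios is thus at most
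$$\sum_{d>M}(2n)^d\cdot4\omega^{2d}\cdot4^d=4\sum_{d>M}8^{-d}\le8^{-M}.$$
Summing over the $r$ replacements, the total variation distance is at most $r(8^{-M/2}+2n^{-6})\le1/2$.

**The targets are separated.** Extend $\pi$ to a smooth function $\mathbb R\to[0,1]$ with bounded derivatives. We may then ignore the truncation of $S$, which affects an event of probability $O(n^{-6})$. For one fixed copy of $H$, put
$$G(S)=\prod_h\pi(S_h)^{\tau_h}\{1-\pi(S_h)\}^{1-\tau_h}.$$
The target has mean $\mathbb EG(S)$. The signs $g_ig_j$ of distinct pairs are centered and uncorrelated, so
$$\mathbb E_gG(S'+sgg^\top)=G(S')+\frac{s^2}2\sum_h\partial_h^2G(S')+O(\omega^3). \tag{12}$$
When the entries of $S'$ lie in $[-1,1]$,
$$\sum_h\partial_h^2G(S')=\tfrac34\delta^2(p-\tfrac12)\{\psi'(p)+O(\delta)\}.$$
For small fixed $\delta$, this has constant sign and is bounded away from zero. Since $M\lesssim\log n$, for large $n$ each replacement moves the mean in the same direction by $\gtrsim\omega^2/M^2$. Hence $|m_0-m_1|\gtrsim r/(nM^2)$.

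It remains to bound the variance of the target. Given $s_1,\dots,s_r$, two copies of $H$ that share at most one vertex have independent edge states. To see this when they share a vertex, multiply each $g_l$ by its sign at that vertex, which leaves $S$ unchanged. The conditional variance of the target is therefore $O(n^{-2})$.

By (12), changing one $s_l$ changes the conditional mean by $O(\omega^2)$. The bounded differences inequality then gives $v\lesssim\sqrt r/n$, and (10) yields
$$\mathcal R_k\{\mathcal F_{\rm rank}(r)\}\ge\frac{c\,r}{nM^2}-\frac{C\sqrt r}{n}.$$
This proves the claim for all $r$ above a fixed constant. For smaller $r$, it follows from the bound $c/n$ in Section C.1. ∎
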